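# Forecasts Along a Single History

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a Bayesian's one-step-ahead forecasts reveal when they are observed forever, but only along the history that occurs. With two outcomes, these forecasts are known to determine the agent's conditionally i.i.d. (CIID) model. We show that with three or more outcomes the opposite holds on almost every history drawn i.i.d. from a full-support distribution. If the prior has a density bounded below near that distribution, every small and rapidly fading perturbation of its forecasts also has a CIID representation. The forecast after a counterfactual history is identified only if that history rearranges a realized one. Every atomless prior is arbitrarily close in total variation to one whose forecasts eventually equal the agent's exactly. We use these facts to bound how quickly a hot-hand bias must fade to escape detection. We also show that an ignorant forecaster can pass any test of realized forecasts that accepts true CIID models, uniformly over any compact set of full-support distributions. Hence the theorem of Sandroni and Shmaya [2014] on strongly non-manipulable tests, which was asserted to extend to every finite outcome set, holds only for two outcomes.

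## 1 Introduction

Fudenberg and Lanzani [2026] characterize the one-step-ahead forecasts that can come from a conditionally i.i.d. (CIID) model, that is, from Bayesian learning about a fixed distribution of outcomes. Their analyst knows the agent's forecast after every history of bounded length, and their conditions compare forecasts made after mutually exclusive histories. A panel that follows one respondent supplies no such comparisons. It contains one sequence of outcomes and the forecasts made along it.

This paper asks whether time can substitute for the missing counterfactuals. Suppose the analyst observes the agent forever and without error. Which forecast sequences are consistent with a CIID model, and what do they reveal about that model?

With two outcomes, time is a perfect substitute, because each period reveals one more moment of a one-dimensional prior. With more outcomes, a finite history reveals only a small share of the moments of each degree. That count does not settle the question, since a sparse infinite family of moments can determine all the others. Indeed, a topologically generic history identifies the prior on the interior of the simplex, however many outcomes there are.

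Our main results show that randomly generated histories are different. With three or more outcomes, the forecasts along almost every history can be perturbed independently at all dates without losing the CIID representation. The perturbations need only be small and fade at a stretched-exponential rate (Theorem 1). Moreover, the infinite record identifies no counterfactual forecast vector beyond those implied by the irrelevance of order. Its tail, even if known exactly, is consistent with a dense set of priors (Theorem 2). What the record does identify is the Taylor series of a smooth prior density at the true distribution.

We give two applications. The first concerns an agent who shifts weight $\alpha_t$ toward the most recent outcome. With $n\ge 3$ outcomes, a small bias of order $e^{-t^\beta}$ is detectable when $\beta<1/(n-1)$ and undetectable when $\beta>5/6$.

The second concerns the screening of forecasters. With two outcomes, a test based on the realized record can separate an expert who knows the true prior from one who knows nothing. With three or more, the ignorant forecaster can randomize over priors so as to pass with high probability under every distribution in a given compact set of full-support distributions (Theorem 3).

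**Related work** The closest paper is Sandroni and Shmaya [2014]. They prove that with binary outcomes the forecasts along one realization determine an exchangeable theory. Combining this with a construction of Olszewski and Sandroni [2009], they obtain a strongly non-manipulable test that is prequential in the sense of Dawid [1984]. They remark that their theorem and its proof carry over to any finite outcome set. Our Theorem 2 shows that the identification step does not carry over, and Corollary 1 shows that the theorem does not either. Their binary result is unaffected.

Sandroni [2003] and Shmaya [2008] prove manipulability when the forecaster may announce any theory, whereas ours must announce a CIID model. The idea of deriving manipulability from the determinacy of an infinite game is due to Shmaya [2008]. We use the determinacy theorem of Shmaya [2011], who notes that it covers tests of predictions made finitely far ahead.

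Polson and Zantedeschi [2026] show that a single posterior mean does not determine multi-step predictions in the binary model. Here the analyst sees all the posterior means along a path. Blackwell and Dubins [1962] give conditions for forecasts to merge in the limit, while in Theorem 2 they become equal in finite time.

Our main tool is a counterpart, for monomials indexed by a random walk, of the coefficient bounds of Clarkson and Erdős [1943]; Almira [2007] surveys this theory. Solving moment problems with biorthogonal functions is a standard method (e.g., Fattorini and Russell, 1971), and the last step of our coefficient bound is in the style of Turán [1984].

## 2 The Single-History Model

The outcome set is $Y=\{1,\dots,n\}$. Write $\Delta=\Delta(Y)$, let $\Delta^\circ$ be its interior, and let $\lambda$ be the uniform distribution on $\Delta$. We use the first $n-1$ probabilities as coordinates, with the maximum norm $\|\cdot\|$.

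A *path* is a sequence $y=(y_1,y_2,\dots)$ of outcomes, and $\nu(t)\in\mathbb Z_+^n$ counts the outcomes in its first $t$ periods. For a count vector $\nu$, put $|\nu|=\sum_i\nu_i$ and $\theta^\nu=\prod_i\theta_i^{\nu_i}$. The $i$-th unit vector is $e_i$. After a history with count $\nu$, an agent with prior $\mu\in\Delta(\Delta)$ forecasts
$$q_\mu^{(\nu)}=\frac{\int\theta\,\theta^\nu\,d\mu(\theta)}{\int\theta^\nu\,d\mu(\theta)}\in\Delta .$$

**Definition 1.** A *record* is a path $y$ together with forecasts $q_0,q_1,\ldots\in\Delta$. A prior $\mu$ is a *CIID representation* of the record if $\int\theta^{\nu(t)}d\mu>0$ and $q_t=q_\mu^{(\nu(t))}$ for all $t\ge0$.

Multiplying the forecast probabilities of the realized outcomes gives $\int\theta^{\nu(t)}d\mu$. So, given the path, the record of $\mu$ carries the same information as the integrals under $\mu$ of the polynomials in
$$V(y)=\operatorname{span}\{\theta^{\nu(t)+e_i}:t\ge0,\ i\in Y\}.$$

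Let $\mathbb P_p$ be the law of the path when outcomes are i.i.d. with distribution $p$. Unless stated otherwise, $p\in\Delta^\circ$, and "almost every path" refers to $\mathbb P_p$.

**Definition 2.** A prior $\mu$ is *regular at $p$* if $\mu\ge c\lambda$ on a neighborhood of $p$ for some $c>0$.

## 3 Two Benchmarks

### 3.1 Binary outcomes

The first benchmark is Lemma 1 of Sandroni and Shmaya [2014], applied to posteriors.

**Proposition 1** (Sandroni and Shmaya)**.** *Let $n=2$. If two priors give positive probability to every initial segment of a path and make the same forecasts along it at all dates $t\ge t_0$, then their posteriors at date $t_0$ coincide.*

*Proof.* The likelihood of the next $j$ realized outcomes is a polynomial in $\theta_1$ of degree exactly $j$. The two posteriors give it the same expectation for every $j$, so they have the same moments. □

The two priors are therefore proportional on $\Delta^\circ$. In particular, once both outcomes have occurred, changing one forecast by any amount destroys the CIID representation.

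### 3.2 Designed histories

An experimenter who chooses the outcomes can recover the prior for any $n$.

**Proposition 2.** *There is a dense $G_\delta$ set of paths along which the record of any prior $\mu$ with $\mu(\Delta^\circ)>0$ determines the restriction of $\mu$ to $\Delta^\circ$.*

*Proof.* For $w\in\mathbb Z^n_+$ with $\min_iw_i=0$, let $S_w$ be the set of $j\ge1$ such that the path visits the count $w+j(1,\dots,1)$. Any finite history can be extended to reach this line and then cycle through the outcomes for as long as desired. So the paths with $\sum_{j\in S_w}1/j=\infty$ for all $w$ form a dense $G_\delta$ set.

On such a path the record gives $\int\theta^w(\theta_1\cdots\theta_n)^jd\mu$ for $j\in S_w$. By Müntz's theorem, the closed span of $\{x^j:j\in S_w\}$ in $C[0,1]$ contains every positive power of $x$. The record thus determines all moments of the measure $\theta_1\cdots\theta_n\,d\mu$. □

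Any non-identification result for infinite records must therefore use the randomness of the path.

## 4 Three or More Outcomes

### 4.1 Representable records

**Theorem 1.** *Let $n\ge3$ and $\beta>5/6$. For almost every path and every prior $\mu$ that is regular at $p$, there is $\delta>0$ such that every record on that path with*
$$\big\|q_t-q_\mu^{(\nu(t))}\big\|\le\delta e^{-t^\beta}\qquad\forall t\ge0$$
*has a CIID representation.*

For example, take Laplace's rule $(\nu_i(t)+1)/(t+n)$ and round the date-$t$ forecast to a probability vector with $t+t_0$ decimal places. If $n\ge3$ and $t_0$ is large, the rounded forecasts are the exact forecasts of another Bayesian. That Bayesian's prior depends on the path, as any rationalization depends on the data. Proposition 4 and Theorem 3 give consequences for priors chosen before the path is drawn.

### 4.2 Interpolation along a random path

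Let $L_\nu(\theta)=\theta^\nu/p^\nu$ be the likelihood ratio against the truth, and put
$$\rho=p_1+p_2,\qquad J(\nu)=\nu_1+\nu_2-\rho|\nu| .$$
We use only two properties of the path.

**Definition 3.** Let $A\ge3$. A path is *$A$-typical for $p$* if, for every $T\ge A$:

(a) $\|\nu(T)-Tp\|\le T^{1/2}\log T$;

(b) among any $\ell$ consecutive dates $t$ in $[0,T]$, at most $\ell^{1/2}\log^2T$ have $J(\nu(t))$ in any one interval of length 4.

When $n\ge3$, the probability that the path is $A$-typical tends to one as $A\to\infty$, uniformly for $p$ in compact subsets of $\Delta^\circ$ (Appendix A.1).

Because probabilities sum to one, the moments involving one outcome are redundant, and we drop outcome 2. For $k\ge0$ let
$$I_k=\{\nu:|\nu|\le k,\ \nu_2=0\}\ \cup\ \{\nu(t)+e_i:t\ge k,\ i\ne2\}.$$
The moments indexed by $I_k$ encode all forecasts for the first $k$ periods and the realized forecasts afterward. For $x\in\mathbb R^{I_k}$ put $\|x\|_\beta=\sup_\nu|x_\nu|e^{|\nu|^\beta}$.

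**Lemma 1** (Interpolation)**.** *Let $n\ge3$ and $\beta\in(5/6,1)$. Fix $k$, $A$, a compact set $K\subset\Delta^\circ$, and $r>0$ such that the closed ball $U$ of radius $r$ around any $p\in K$ lies in $\Delta^\circ$. There are constants $C_0,C_1,\dots$ with the following property. For every $p\in K$, every path that is $A$-typical for $p$, and every $x$ with $\|x\|_\beta<\infty$, there is a smooth function $f$ supported in $U$ with*
$$\int L_\nu f\,d\lambda=x_\nu\quad\forall\nu\in I_k,\qquad \|f\|_{C^j}\le C_j\|x\|_\beta\quad\forall j\ge0 .$$

To see why the number of outcomes matters, let $D(\theta)=\sum_ip_i\log(p_i/\theta_i)$. Then
$$L_\nu(\theta)=\exp\Big(-|\nu|D(\theta)+\sum_i(\nu_i-|\nu|p_i)\log\frac{\theta_i}{p_i}\Big).\tag{1}$$
The first term varies smoothly with the date, so it distinguishes poorly between nearby dates. When $n\ge3$, the level sets of $D$ contain curves. Along such a curve only the second term varies, and it distinguishes dates by their sampling errors. Property (b) says that few nearby dates have similar errors. The proof continues a level curve into the complex domain, to a region where these errors become Fourier frequencies. When $n=2$, the level sets are finite and no such curve exists.

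## 5 What a Record Identifies

**Theorem 2.** *Let $n\ge3$. For almost every path and every prior $\mu$ that is regular at $p$:*

1. *There is a prior $\mu'$ with the same record as $\mu$ such that $q_{\mu'}^{(\nu)}\ne q_\mu^{(\nu)}$ for every count vector $\nu$ that the path does not visit. The difference $\mu'-\mu$ has a smooth density, which can be supported in any given neighborhood of $p$.*

2. *Every prior $\pi$ with $\pi(\{p\})=0$ is a limit in total variation of priors whose forecasts along the path equal those of $\mu$ at all but finitely many dates.*

By part 1, the infinite record does not identify even the two-period forecast matrix of Fudenberg and Lanzani [2026]. By part 2, an agent who follows Laplace's rule exactly from some date on may have started with almost any prior. With two outcomes, that agent's prior must be uniform on $\Delta^\circ$.

Some local information does survive.

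**Proposition 3.** *Let $n\ge2$. For almost every path, if two priors have smooth densities near $p$ and the same record, then the densities have the same Taylor series at $p$.*

Priors with real-analytic densities on $\Delta^\circ$, such as finite mixtures of Dirichlet distributions, are thus identified within that class. By Theorem 2, smoothness cannot replace analyticity when $n\ge3$.

One might still hope for a procedure that recovers each fixed prior with probability one, since the rival prior in Theorem 2 depends on the path. No such procedure exists.

**Proposition 4.** *Let $n\ge3$. There is a random prior, independent of the path and with a continuous density between $1/2$ and $3/2$, such that every Borel function from records to priors fails to recover it with probability one.*

## 6 Applications

### 6.1 A fading belief in persistence

Fudenberg and Lanzani [2026] model the hot-hand fallacy by moving a fraction of the forecast to the last outcome. They show that this is undetectable with two periods. With more periods, it is detected by comparing different orderings of the same outcomes, which a record does not allow.

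Fix a prior $\mu$ that is regular at $p$ and weights $\alpha_t\in(0,1)$. Let $q_0=q^{(0)}_\mu$ and
$$q_t=\alpha_te_{y_t}+(1-\alpha_t)q_\mu^{(\nu(t))}\qquad\forall t\ge1.\tag{2}$$

**Proposition 5.**

1. *Let $n\ge3$ and $\beta>5/6$. For almost every path there is $\delta>0$ such that (2) has a CIID representation whenever $\alpha_t\le\delta e^{-t^\beta}$ for all $t$.*

2. *Let $n\ge2$ and $0<\beta<1/(n-1)$. If $\sum_t\alpha_t<\infty$ and $\alpha_t\ge e^{-t^\beta}$ for all large $t$, then for almost every path (2) has no CIID representation.*

Part 1 is a special case of Theorem 1. Part 2 holds because the bias reveals the order of the outcomes, and there are too few approximately Bayesian forecasting rules to encode a random order. It shows that the exponent $5/6$ in Theorem 1 cannot be lowered below $1/(n-1)$. It also separates the two cases: a small bias of order $e^{-t^{0.9}}$ is detected with two outcomes and not with three.

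### 6.2 Testing forecasters

A forecaster claims to know the prior from which $p$ is drawn, and is judged on the record.

**Definition 4.** A *test* is a Borel set of accepted records. It has *error at most $\varepsilon$* if, for every prior $\mu$, the record of $\mu$ is accepted with probability at least $1-\varepsilon$ when $p$ is drawn from $\mu$ and the path is drawn from $\mathbb P_p$.

**Theorem 3.** *Let $n\ge3$, let $K\subset\Delta^\circ$ be compact, and consider a test with error at most $\varepsilon\in(0,1)$. There is a random prior, drawn independently of the path, whose record is accepted with probability at least $1-2\sqrt\varepsilon$ under $\mathbb P_p$ for every $p\in K$.*

A test with error zero can thus be passed with probability arbitrarily close to one throughout $K$.

In the proof, the forecaster adds a small random density to the prior. By Lemma 1, the test can then see the parts of the prior at a given distance from $p$ only with finite resolution. The forecaster can therefore be viewed as predicting the successive digits of $p$, two at a time, and the resulting game is determined.

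Sandroni and Shmaya [2014] call a test *strongly non-manipulable* if every random prior is rejected with probability one for a comeager set of true priors, in the weak topology. They construct such a test with error zero when $n=2$.

**Corollary 1.** *For $n\ge2$, a strongly non-manipulable test with error zero exists if and only if $n=2$.*

*Proof.* Let $n\ge3$, and apply Theorem 3 with $\varepsilon=1/16$ and $K$ a closed ball. The forecaster passes with positive probability under every true prior that charges the interior of $K$. These priors form a nonempty open set, which meets every comeager set. □

## 7 Discussion

With binary outcomes, one infinitely long record is as informative as the whole forecast system. With more outcomes and randomly generated data, it is not. An analyst who wants to recover the prior then needs something further, such as counterfactual questions, control over the outcomes, or an analytic family of priors.

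Two questions remain open. First, we have located the best exponent in Theorem 1 only within $[1/(n-1),\,5/6]$. Second, our estimates are not uniform as $p$ approaches the boundary of the simplex. Theorem 3 rules out strong non-manipulability, but it does not say whether one random prior can pass with high probability for all $p\in\Delta$ at once.

## A Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In the proof of Lemma 1, these constants and the meaning of "large" are uniform over $p\in K$ and over $A$-typical paths.

### A.1 Preliminaries

**Typical paths.** By Hoeffding's inequality, (a) fails at $T$ with probability at most $Ce^{-c\log^2T}$.

For (b), note that $0<\rho<1$ when $n\ge3$. The increment of $J(\nu(t))$ over $j$ periods is a centered binomial variable, so it lies in a given interval of length 5 with probability at most $Cj^{-1/2}$. From any starting point, the expected number of visits to that interval in $\ell$ dates is thus at most $C\ell^{1/2}$. Apply Markov's inequality and restart the walk after every $\lceil2C\ell^{1/2}\rceil$ visits. This shows that more than $\ell^{1/2}\log^2T$ visits occur with probability at most $Ce^{-c\log^2T}$.

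There are $O(T^3)$ relevant choices of dates and of an interval of length 5 with integer endpoints. Summing over these and over $T\ge A$ proves the claim made after Definition 3.

**Likelihood bounds.** With $\hat\nu=\nu/|\nu|$, Pinsker's inequality gives
$$\log L_\nu(\theta)=|\nu|\big[\mathrm{KL}(\hat\nu\|p)-\mathrm{KL}(\hat\nu\|\theta)\big]\le C|\nu|\,\|\hat\nu-p\|^2-c|\nu|\,\|\theta-p\|^2 .\tag{3}$$
Also $\partial L_\nu/\partial\theta_i=\nu_iL_{\nu-e_i}/p_i$. So under (a), for $\nu$ within a bounded distance of $\nu(|\nu|)$,
$$L_\nu(\theta)+\|\nabla L_\nu(\theta)\|\le\exp\big(C\log^2(|\nu|+2)-c|\nu|\,\|\theta-p\|^2\big)\qquad\forall\theta\in\Delta.\tag{4}$$
By (1), $L_{\nu(t)}\ge c$ within distance $1/t$ of $p$ for large $t$. Hence, if $\mu$ is regular at $p$ and $m_t=\int L_{\nu(t)}d\mu$, then
$$c(t+1)^{1-n}\le m_t\le e^{C\log^2(t+2)}\qquad\text{and}\qquad q_\mu^{(\nu(t))}\to p .\tag{5}$$

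**A basis.** Eliminate $\theta_2$ using $\sum_i\theta_i=1$. The $L_\nu$ with $\nu\in I_k$ and $|\nu|\le k$ are then a basis of the polynomials of degree at most $k$. For $t\ge k$, a nontrivial combination of those with $|\nu|=t+1$ is $\theta^{\nu(t)}$ times a nonzero linear form, so it has degree exactly $t+1$. Thus $\{L_\nu:\nu\in I_k\}$ is linearly independent. For $k=0$ it spans $V(y)$, by induction on $t$ using
$$\theta^{\nu(t)+e_2}=\theta^{\nu(t)}-\sum_{i\ne2}\theta^{\nu(t)+e_i}.\tag{6}$$

### A.2 A coefficient bound

We use the two-constants theorem (Ransford, 1995). Suppose $F$ is holomorphic on a domain, $\log|F|\le M$ throughout, and $\log|F|\le m\le M$ on a boundary arc whose harmonic measure from $z$ is $\varpi$. Then $\log|F(z)|\le\varpi m+(1-\varpi)M$.

**Lemma 2.** *In the setting of Lemma 1, there is $\kappa_0>0$ such that the following holds for large $T$. Let $h=T^{-1/6}$, $\kappa\in[2h,\kappa_0]$, and $P=\sum_{\nu\in I_k,\,|\nu|\le T}c_\nu L_\nu$. Then*
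$$\max_\nu|c_\nu|e^{-\kappa|\nu|}\le\exp\big(T^{5/6}\log^{17}T\big)\,\max\{|P(\theta)|:\theta\in\Delta,\ |D(\theta)-\kappa|\le2h\}.$$

*Proof.* Put $w=T^{1/2}\log T$ and $H=\lceil T^{1/6}\log^7T\rceil$. The sum has at most $CT$ terms, and each satisfies $\|\nu-|\nu|p\|\le Cw$.

**Step 1: Reduction to three outcomes.** Write
$$\theta=\big(uv,\ u(1-v),\ (1-u)\xi\big),\qquad\xi\in\Delta(\{3,\dots,n\}).$$
The point $p$ corresponds to $(u,v,\xi)=(\rho,\alpha,\xi^*)$, where $\alpha=p_1/\rho$. Fix $\xi$ within $1/T$ of $\xi^*$. This changes $D$ by $O(T^{-2})$ relative to $\xi=\xi^*$, and it makes $P$ a three-outcome sum indexed by $(\nu_1,\nu_2,b)$, where $b=\sum_{i\ge3}\nu_i$.

Each coefficient of the new sum is a homogeneous polynomial in $(\xi_i/\xi^*_i)_{i\ge3}$ of degree at most $k+1$, whose coefficients are the corresponding $c_\nu$. If $|\nu|=t+1>k$, this polynomial is multiplied by $\prod_{i\ge3}(\xi_i/\xi_i^*)^{\nu_i(t)}\in[c,C]$. By equivalence of norms and rescaling, the maximum of such a polynomial over the allowed $\xi$ is at least $cT^{-k-1}$ times its largest coefficient, in absolute value.

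It therefore suffices to treat the three-outcome sum, which we again write as $P=\sum c_\nu L_\nu$. Put $a=\nu_1+\nu_2$. By the definition of $I_k$, distinct terms have distinct pairs $(a,b)$. Normalize so that $\max|c_\nu|e^{-\kappa|\nu|}=1$, and suppose that $|P|\le e^{-S}$ at all real points with $|D-\kappa|\le h$. We will show that
$$S\le CT^{5/6}\log^{16}T,\tag{7}$$
which proves the lemma. We may assume $S\ge T^{5/6}\log T$.

**Step 2: Smallness on complex level curves near $p$.** We have $D=D_1(u)+\rho D_2(v)$, where $D_1(u)=\mathrm{KL}(\rho\|u)$ and $D_2(v)=\mathrm{KL}(\alpha\|v)$ are binary divergences. Each has a nondegenerate minimum with value zero. So $D_1=X_1^2$ and $\rho D_2=X_2^2$ for local holomorphic coordinates $X_1(u)$ and $X_2(v)$ that are real on the real axis.

Put $Z=X_1+iX_2$ and $Z'=X_1-iX_2$, so that $D=ZZ'$. These are coordinates on a fixed polydisc $|Z|,|Z'|\le r_0$, on which (1) gives
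$$\log|P|\le T\,|\operatorname{Re}D-\kappa|+Cw.\tag{8}$$

Take $\kappa_0\le r_0^2/8$. For real $\vartheta$, evaluate $P$ at $(Z,Z')=(\sqrt\omega e^{i\vartheta},\sqrt\omega e^{-i\vartheta})$. This is a holomorphic function of $\omega$ on the disc $|\omega-\kappa|\le h$. Its modulus is at most $e^{hT+Cw}$ on the disc and at most $e^{-S}$ on the real diameter. By the two-constants theorem on each half-disc, it is at most $e^{-cS}$ when $|\omega-\kappa|\le h/2$.

From now on, let $\omega=\kappa+i\phi$ with $|\phi|\le h/2$. The curve $ZZ'=\omega$ meets the polydisc in an annulus. On this annulus $|P|\le e^{Cw}$ by (8), and $|P|\le e^{-cS}$ on the middle circle $|Z|=|\omega|^{1/2}$. Since $|\omega|\ge2h$, the three-circles theorem gives
$$\log|P|\le-cS/\log T\qquad\text{when }D=\omega\text{ and }|Z|,|Z'|\le r_0/2.\tag{9}$$

**Step 3: Continuing the curves.** For $|\zeta|<1$ and $|z|<1$, define $u(\zeta)$ and $x(z)$ by
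$$\frac{1-u}{1-\rho}\Big(\frac u\rho\Big)^{\rho/(1-\rho)}=\zeta,\qquad|u-1|<1-\rho,$$
$$\alpha e^{(1-\alpha)x}+(1-\alpha)e^{-\alpha x}=z,\qquad0<\operatorname{Im}x<2\pi .$$
Each left side has exactly one zero in its domain, and that zero is simple. Each has modulus at least one on the boundary of its domain, and the second tends to infinity at both ends of the strip. By Rouché's theorem the solutions are unique and holomorphic. Both $x(z)$ and $\log(u(\zeta)/\rho)$ are bounded.

Moreover, $u(\zeta)\to\rho$ as $\zeta\to1$, and $x(z)\to0$ as $z\to1$. To see this, note that near these points the equations read
$$(u-\rho)^2(1+o(1))=-c_1\log\zeta,\qquad x^2(1+o(1))=c_2\log z,$$
with $c_1,c_2>0$. Both logarithms have negative real part. So there are local solutions with $\arg(u-\rho)$ within $\pi/4+o(1)$ of $0$, and with $\arg x$ within $\pi/4+o(1)$ of $\pi/2$. These lie in the stated domains, so they are the solutions defined above.

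For $z\neq 0$, set $v=\alpha e^{(1-\alpha)x}/z$, so that $1-v=(1-\alpha)e^{-\alpha x}/z$. Writing $J=J(\nu)=(1-\rho)a-\rho b$, substitution gives
$$L_\nu=z^{-a}\zeta^be^{E_\nu(z,\zeta)},\qquad E_\nu=(\nu_1-\alpha a)\,x(z)+\frac{J}{1-\rho}\log\frac{u(\zeta)}\rho .$$
The function $E_\nu$ is holomorphic on the bidisc and satisfies $|E_\nu|\le Cw$.

For $\operatorname{Re}s>0$, take $z=e^{-(1-\rho)s}$ and $\zeta=e^{-\rho s-\omega/(1-\rho)}$. The value of $P$ at the corresponding point is
$$F(s,\omega)=\sum_\nu c_\nu\exp\Big(Js-\frac{b\,\omega}{1-\rho}+E_\nu(z,\zeta)\Big).$$
Since $b/(1-\rho)=|\nu|+O(w)$, we have $\log|F|\le Cw(1+\operatorname{Re}s)$.

When $s$ and $\omega$ are small, the point $(u,v)$ is near $(\rho,\alpha)$, and
$$D=-(1-\rho)\log\zeta+\rho\log z=\omega .$$
So, for small fixed $s_0>0$ and $\kappa_0$, the bound (9) holds for $s$ in the segment $s_0+i[-s_0,s_0]$. In the half-plane $\operatorname{Re}s>s_0$, this segment has harmonic measure at least $c/H$ from any point $H+i\eta$ with $|\eta|\le H$. Applying the two-constants theorem to $Fe^{-Cw(1+s)}$ gives
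$$\log|F(H+i\eta,\kappa+i\phi)|\le CwH-\frac{cS}{H\log T}\qquad\text{for }|\eta|\le H,\ |\phi|\le h/2.\tag{10}$$

**Step 4: Extracting a coefficient.** Put
$$d_\nu=c_\nu\exp\Big(JH-\frac{b\kappa}{1-\rho}+E_\nu(0,0)\Big),\qquad d=\max_\nu|d_\nu|\ge e^{-CwH}.$$
When $\operatorname{Re}s=H$, both $|z|$ and $|\zeta|$ are at most $e^{-cH}$. By the Schwarz lemma, $E_\nu(z,\zeta)-E_\nu(0,0)=O(we^{-cH})$. Hence
$$F(H+i\eta,\kappa+i\phi)=\sum_\nu d_\nu e^{iJ\eta-ib\phi/(1-\rho)}+O(de^{-cH}).\tag{11}$$

Let $(J^*,b^*)$ belong to a term with $|d_\nu|=d$. Call another term *near* if $|J-J^*|<1-\rho$ and $|b-b^*|<4H/h$. A near term has $b\ne b^*$, because distinct terms with the same $b$ have values of $J$ at least $1-\rho$ apart.

Since $|\nu|=(b+J)/(1-\rho)$, the near terms with $|\nu|>k$ come from at most $CH/h$ consecutive dates. At each of their dates, $|J(\nu(t))-J^*|<2$. By property (b), the number $R$ of near terms satisfies
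$$R\le C(H/h)^{1/2}\log^2T\le CT^{1/6}\log^{11/2}T,\qquad\text{so}\qquad(2T)^R=e^{o(H)}.$$

Let $b_1,\dots,b_R$ be their values of $b$. With $\operatorname{sinc}x=(\sin x)/x$, define
$$\Phi(J,b)=\operatorname{sinc}^H(J-J^*)\ \operatorname{sinc}^H\!\Big(\frac{h(b-b^*)}{4H}\Big)\prod_{j=1}^R\frac{\sin((b-b_j)/T)}{\sin((b^*-b_j)/T)} .$$
Each denominator has modulus at least $1/(2T)$. Thus $\Phi$ equals one at $(J^*,b^*)$, vanishes at the near terms, and has modulus at most $(2T)^Re^{-cH}$ at every other term.

Each factor of $\Phi$ is the Fourier transform of a measure, and the frequencies in $b$ total at most $h/4+R/T\le h/2$. Therefore
$$\Phi(J,b)=\int e^{iJ\eta-ib\phi/(1-\rho)}\,d\tau(\eta,\phi)$$
for a complex measure $\tau$ on $\{|\eta|\le H,\ |\phi|\le h/2\}$ with total variation at most $(2T)^R$.

Integrating (11) against $\tau$ gives $|\int F\,d\tau|\ge d/2$ for large $T$. So $\log|F|\ge-CwH$ somewhere in this rectangle. Comparing with (10) gives $S\le CwH^2\log T$, which is (7). □

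### A.3 Proof of Lemma 1

*Proof.* Write $\Lambda f=(\int L_\nu f\,d\lambda)_{\nu\in I_k}$. Fix $\gamma\in(5/6,\beta)$ and an integer $M$ with $M^{1-\beta}\ge8$.

**Step 1: One late moment.** Let $\nu\in I_k$ have large degree $t=|\nu|$. Put $T=Mt$ and $\kappa=t^{\beta-1}/2$. Then $h=T^{-1/6}=o(\kappa)$, and the shell $\Sigma=\{|D-\kappa|\le2h\}$ lies within $O(\sqrt\kappa)$ of $p$.

For $P$ as in Lemma 2, let $N(P)=\max_{\nu'}|c_{\nu'}|e^{-\kappa|\nu'|}$. That lemma gives $N(P)\le e^{T^\gamma}\max_\Sigma|P|$. Let $\chi$ be a standard even mollifier of radius $e^{-3T^\gamma}$. By (1), the gradient of $P$ within this distance of $\Sigma$ is at most $CT^2e^{3hT+Cw}N(P)$. Hence $|P-P*\chi|\le e^{-2T^\gamma}N(P)$ on $\Sigma$, and so
$$|c_\nu|\le e^{\kappa t}N(P)\le2e^{\kappa t+T^\gamma}\max_\Sigma|P*\chi| .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\Sigma$, with total variation at most $2e^{t^\beta/2+T^\gamma}$, such that $\int(P*\chi)\,d\sigma=c_\nu$ for all these $P$. Let $f_\nu$ be the density of $\sigma*\chi$ with respect to $\lambda$. It is smooth and supported in $U$, and
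$$\|f_\nu\|_{C^j}\le C_j\exp(t^\beta/2+C_jt^\gamma).\tag{12}$$

For $|\nu'|\le T$, the moment $(\Lambda f_\nu)_{\nu'}$ is one if $\nu'=\nu$ and zero otherwise. For $t'=|\nu'|>T$, the choice of $M$ gives $\kappa t'\ge4t'^\beta$. So (1) and (a) give $L_{\nu'}\le e^{-3t'^\beta}$ on the support of $f_\nu$, and $|(\Lambda f_\nu)_{\nu'}|\le e^{-2t'^\beta}$.

Thus $\Lambda f_\nu$ differs from the $\nu$-th unit sequence by an error that is supported on degrees above $t$ and has $\|\cdot\|_\beta$-norm at most one.

**Step 2: All late moments.** Choose $t_0$ so large that Step 1 applies for $t\ge t_0$ and $\sum_{\nu\in I_k,\,|\nu|\ge t_0}e^{-|\nu|^\beta}\le1/2$. Consider the Banach space of sequences $x$ that vanish on degrees below $t_0$ and have $\|x\|_\beta<\infty$. On it define $Bx=\sum_\nu x_\nu f_\nu$.

By (12), this series converges in every $C^j$, and $\|Bx\|_{C^j}\le C_j\|x\|_\beta$. By Step 1, $\Lambda B$ maps the space to itself and $\|\Lambda Bx-x\|_\beta\le\|x\|_\beta/2$. So $\Lambda B$ has an inverse of norm at most 2, and $f=B(\Lambda B)^{-1}x$ solves the problem for these $x$.

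**Step 3: Early moments.** Take a nonnegative smooth bump function supported in $U$ at distance at least $r/4$ from $p$. The $L_\nu$ with $|\nu|<t_0$ are linearly independent polynomials, so their Gram matrix with this weight is invertible. Hence the bump times a polynomial matches the coordinates of $x$ of degree below $t_0$.

The $C^j$ norms of this function are at most $C_j\|x\|_\beta$. The constants are uniform because there are finitely many initial histories, $K$ is compact, and the bump can be translated with $p$. By (4), the function's full moment sequence has norm at most $C\|x\|_\beta$. Step 2 now corrects the remaining coordinates. □

### A.4 Proof of Theorem 1

*Proof.* Fix a typical path, and choose $\beta'$ with $5/6<\beta'<\min\{\beta,1\}$. Write $\bar q_t=q_\mu^{(\nu(t))}$. By (5), its coordinates are bounded away from zero. So for small $\delta$ the products
$$R_t=\prod_{j<t}\frac{q_{j,y_{j+1}}}{\bar q_{j,y_{j+1}}}$$
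converge to a limit $R$, with $|R_t-R|\le C\delta\sum_{j\ge t}e^{-j^\beta}$. Define $x$ on $I_0$ by
$$x_0=1-R,\qquad x_{\nu(t)+e_i}=m_t\,(R_tq_{t,i}-R\,\bar q_{t,i})/p_i .$$
By (5), $\|x\|_{\beta'}\le C\delta$.

Take $f$ from Lemma 1, supported where $\mu\ge c\lambda$. For small $\delta$, $\mu'=R\mu+f\lambda$ is a probability measure. Suppose that $\int L_{\nu(t)}d\mu'=R_tm_t$, which is true at $t=0$. By construction,
$$\int\theta_iL_{\nu(t)}\,d\mu'=R_tm_tq_{t,i}$$
for $i\ne2$, and (6) extends this to $i=2$. So $\mu'$ forecasts $q_t$ at date $t$. Taking $i=y_{t+1}$ gives $\int L_{\nu(t+1)}d\mu'=R_{t+1}m_{t+1}$, which completes the induction. □

### A.5 Proof of Theorem 2

*Proof.* Fix a typical path and a small closed ball $U$ around $p$ on which $\mu\ge c\lambda$.

*Part 1.* Let $|\nu|=t$ and $\nu\ne\nu(t)$, and put $Q_i=\theta^\nu(\theta_i-q_{\mu,i}^{(\nu)})$. We claim that some $Q_i$ lies outside $V(y)$.

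After $\theta_2$ is eliminated, let $\ell_i$ be the linear part of $\theta_i$. Since $n\ge3$, no two of the $\ell_i$ are proportional. The leading form of $Q_i$ is $\ell^{\nu+e_i}$. By A.1, the leading form of any element of $V(y)$ of degree $t+1$ is divisible by $\ell^{\nu(t)}$. If every $Q_i$ were in $V(y)$, unique factorization would give $\nu+e_i\ge\nu(t)$ for all $i$. Then $\nu\ge\nu(t)$, and so $\nu=\nu(t)$, a contradiction.

Choose $Q^\nu=Q_i\notin V(y)$ and put $k=t+1$. Some linear functional on the polynomials of degree at most $k$ equals one at $Q^\nu$ and vanishes on those in $V(y)$. Let $x_{\nu'}$ be its value at $L_{\nu'}$ when $|\nu'|\le k$, and zero otherwise. Lemma 1 then gives a function $f$ that annihilates $V(y)$ and has $\int Q^\nu f\,d\lambda=1$.

The smooth functions supported in $U$ that annihilate $V(y)$ form a Fréchet space. We have shown that each functional $f\mapsto\int Q^\nu f\,d\lambda$ is nonzero on it. By Baire's theorem, some $f$ lies outside all of their kernels. After scaling $f$ down, $\mu'=\mu+f\lambda$ is a prior with the same record as $\mu$. It has $\int Q^\nu d\mu'\ne0$, and hence a different forecast, at every unvisited $\nu$.

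*Part 2.* Let $\pi_0$ be $\pi$ conditioned on the complement of a small ball around $p$. For small $\eta>0$, the prior $\pi_1=(1-\eta)\pi_0+\eta\mu$ is as close to $\pi$ as desired. For $\nu\in I_0$, let $x_\nu=-(1-\eta)\int L_\nu\,d\pi_0$ if $|\nu|>t_0$, and $x_\nu=0$ otherwise. By (4), $\|x\|_{9/10}\to0$ as $t_0\to\infty$.

With $f$ from Lemma 1 and $t_0$ large, $\pi'=\pi_1+f\lambda$ is thus a prior close to $\pi_1$. The measure $\pi'-\eta\mu$ annihilates $\theta^{\nu(t)+e_i}$ for $t\ge t_0$ and $i\ne2$. Choose $t_1>t_0$ with $y_{t_1}\ne2$. Then this measure annihilates $\theta^{\nu(t_1)}$. By (6) and induction, it annihilates $\theta^{\nu(t)+e_i}$ for all $i$ and all $t\ge t_1$. So $\pi'$ and $\mu$ make the same forecasts from date $t_1$ on. □

### A.6 Proof of Proposition 3

*Proof.* By the central limit theorem and the zero–one law, $(\nu(t)-tp)/\sqrt t$ almost surely has every vector $z$ with $\sum_iz_i=0$ as a limit point. Fix such a path. Suppose that the difference of the two densities has a nonzero Taylor series, whose lowest homogeneous term $Q$ has degree $j$.

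Along a subsequence with limit $z$, $L_{\nu(t)}(p+x/\sqrt t)$ converges to $\exp\sum_i(z_ix_i-x_i^2/2)/p_i$. By (3), it is at most $Ce^{-c\|x\|^2}$, and the region outside a neighborhood of $p$ contributes an exponentially small amount. Dominated convergence gives
$$0=t^{(n-1+j)/2}\int L_{\nu(t)}\,d(\mu-\mu')\ \longrightarrow\ c\int_{\sum_ix_i=0}Q(x)\exp\Big(\sum_i\frac{z_ix_i-x_i^2/2}{p_i}\Big)dx .$$
The limit vanishes for all $z$. By uniqueness of Laplace transforms $Q=0$, a contradiction. □

### A.7 Proof of Proposition 4

**Lemma 3.** *There is a random continuous density $g$ with respect to $\lambda$, with $1/2\le g\le3/2$, that has the following property. For every smooth $f$ with compact support in $\Delta^\circ$ and $\int f\,d\lambda=0$, the laws of $g$ and $g+f$ are within $C\|f\|_{C^{2n}}$ in total variation.*

*Proof.* Regard $\Delta$ as a subset of $[0,1]^{n-1}$. Let $\varphi_j$ be the nonconstant real trigonometric basis functions on this cube, with frequencies $k_j$, and put $\psi_j=\varphi_j-\int\varphi_j\,d\lambda$. Define
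$$g=1+\sum_ja_j\xi_j\psi_j,\qquad a_j=c(1+\|k_j\|)^{-n},$$
where the $\xi_j$ are independent and uniform on $[-1,1]$, and $c$ is small.

On $\Delta$ we have $f=\sum_jf_j\psi_j$, with $|f_j|\le C\|f\|_{C^{2n}}(1+\|k_j\|)^{-2n}$. Adding $f$ shifts $\xi_j$ by $f_j/a_j$. So the distance is at most $\sum_j|f_j|/(2a_j)\le C\|f\|_{C^{2n}}$. □

*Proof of Proposition 4.* Use the prior $g\lambda$, and fix a typical path. Let $E$ be the set of densities that a given Borel function recovers from their records on this path. By A.5, some nonzero smooth $f$ with compact support in $\Delta^\circ$ annihilates $V(y)$.

Priors that differ by a multiple of $f$ have the same record, so the events $\{g+\tau f\in E\}$, $\tau\in\mathbb R$, are disjoint. By Lemma 3, their probabilities tend to $\Pr(g\in E)$ as $\tau\to0$. Hence $\Pr(g\in E)=0$, and Fubini's theorem completes the proof. □

### A.8 Proof of Proposition 5

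*Proof.* Only part 2 remains. Choose $\beta'\in(\beta,1/(n-1))$ and let $N=\lceil T^{\beta'}\rceil$. Consider all $\nu$ with $T<|\nu|\le2T$ and $\|\nu-|\nu|p\|\le|\nu|^{1/2}\log|\nu|$. For each of them and each $i$, put
$$Q_{\nu,i}=L_\nu(\theta)\,\big(\theta_i-q^{(\nu)}_{\mu,i}\big).$$

By (3), $|Q_{\nu,i}|\le e^{-cN}$ outside the ball $\|\theta-p\|\le(N/T)^{1/2}$. By (1), $|Q_{\nu,i}|\le e^{CN}$ on the complex polydisc of twice that radius. So a Taylor polynomial of degree $O(N)$ approximates $Q_{\nu,i}$ within $e^{-N}$ on the ball.

It follows that, for every prior $\mu'$, the vector $(\int Q_{\nu,i}\,d\mu')_{\nu,i}$ is within $e^{-cN}$, coordinate by coordinate, of a fixed subspace of dimension $O(N^{n-1})$. A $d$-dimensional subspace of $\mathbb R^M$ contains at most $(2M+1)^d$ sign patterns. Here $M=O(T^n)$, so our subspace contains $e^{o(T)}$ sign patterns.

Suppose that $\mu'$ represents (2) on a path that satisfies (a) for all large $T$. Then $m'_t=\int L_{\nu(t)}d\mu'\ge m_t\prod_j(1-\alpha_j)\ge cm_t$, and
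$$\int Q_{\nu(t),i}\,d\mu'=m'_t\,\alpha_t\,\big(\mathbf 1\{y_t=i\}-q_{\mu,i}^{(\nu(t))}\big).$$
By (5), for large $T$ and $T<t\le2T$, this exceeds $e^{-cN}$ in modulus. It is positive exactly when $i=y_t$.

So one of the sign patterns, together with $\nu(2T)$, determines $y_{2T},y_{2T-1},\dots,y_{T+1}$ in turn. For all large $T$, this block of outcomes therefore belongs to a nonrandom list of $e^{o(T)}$ strings. Each string has probability at most $(\max_ip_i)^T$, so the set of such paths is null. □

### A.9 Proof of Theorem 3

We use the following result.

**Theorem A** (Shmaya, 2011, Theorem 1.3)**.** *Consider an infinite two-player zero-sum game with alternating moves, a finite action set, a Borel winning set, and perfect recall. Suppose that both players can distinguish any two distinct plays from some stage on. Then the game has a value in behavior strategies.*

Simultaneous moves and finite action sets that vary by round are covered by coding each move as a block of binary moves, kept hidden until the appropriate time.

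Public uniform chance moves are also covered, using jointly controlled lotteries (Aumann and Maschler, 1995). Replace each chance move by the sum, in a cyclic group, of two simultaneous moves that are then made public. A player can simulate any strategy of this modified game in the original one, by drawing their own summand and imputing the opponent's from the chance move. The resulting law of play is the one obtained against an opponent who uses uniform summands. So each player's guarantee carries over, and the original game has a value.

*Proof of Theorem 3.* Fix a small $\delta>0$, put $\beta=9/10$, and let $K'\subset\Delta^\circ$ be a compact neighborhood of $K$.

**Step 1: Noise limits what the test can see.** Take $g$ from Lemma 3. For a prior $\pi$, let $W(\pi,p)$ be the probability that the record of $(1-\delta)\pi+\delta g\lambda$ is accepted under $\mathbb P_p$. Since the test has error at most $\varepsilon$,
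$$\int\big(1-W(\pi,p)\big)\,d\pi(p)\le\varepsilon/(1-\delta).\tag{13}$$

Choose $A$ so that, for every $p\in K'$, the path is $A$-typical with probability at least $1-\delta/2$. We claim that there is $\eta>0$ such that, for all $p\in K'$ and all priors $\pi$ and $\pi'$,
$$\sup_{\nu\in I_0}e^{|\nu|^\beta}\Big|\int L_\nu\,d(\pi-\pi')\Big|\le\eta\ \text{ on all $A$-typical paths}\quad\Longrightarrow\quad|W(\pi,p)-W(\pi',p)|\le\delta.\tag{14}$$

Indeed, on each such path Lemma 1 gives $f$, with mean zero and $\|f\|_{C^{2n}}\le C\eta/\delta$, such that $(1-\delta)\pi+\delta g\lambda$ and $(1-\delta)\pi'+\delta(g+f)\lambda$ have the same moments on $I_0$. Given the path, acceptance is a Borel function of these moments. By Lemma 3, the two conditional acceptance probabilities differ by at most $C\eta/\delta$. This proves (14).

By (4), for each $d>0$ there is $B(d)<\infty$ such that $e^{|\nu|^\beta}L_\nu$ is $B(d)$-Lipschitz on every cube in $\Delta$ at distance at least $d$ from $p$. The bound is uniform over $p\in K'$, $A$-typical paths, and $\nu\in I_0$.

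**Step 2: Randomly shifted grids.** Choose mesh sizes $h_0>h_1>\cdots$ with integer ratios $h_i/h_{i+1}$, and margins $d_i=\delta2^{-i}h_i/(8n)$, such that
$$h_{i+1}\le d_i\qquad\text{and}\qquad h_{i+1}B(d_i)\le\eta.$$

Let $X_0$ be the set of $x\in h_0\mathbb Z^{n-1}$ for which $x+[0,2h_0]^{n-1}$ meets $K$. Take $h_0$ small enough that all these boxes lie in $K'$. Let $X_{i+1}$ be the set of $x\in h_{i+1}\mathbb Z^{n-1}$ with
$$x+[0,h_{i+1}]^{n-1}\subset[d_i,h_i-d_i]^{n-1}.$$

Let $s_1,s_2,\dots$ be independent, with $s_i$ uniform on $h_i\mathbb Z^{n-1}\cap[0,h_{i-1})^{n-1}$. Their sum $s$ is uniform on $[0,h_0]^{n-1}$. A finite string $(x_0,\dots,x_i)$ names the level-$i$ cube $s+x_0+\dots+x_i+[0,h_i]^{n-1}$. An infinite string $x$ names the point $p(s,x)=s+\sum_ix_i\in K'$. This point is at distance at least $d_i$ from every level-$i$ cube other than its own.

**Step 3: The game.** Let $G_i\subset\Delta(X_i)$ be a finite set that is $\delta2^{-i-1}$-dense in total variation, and let $X_{-1}$ be a singleton. Round $i=0,1,\dots$ proceeds as follows.

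1. Chance publicly draws $s_{i+1}$.
2. Simultaneously, the forecaster chooses a map $a_i:X_{i-1}\to G_i$ and Nature chooses $x_i\in X_i$.
3. Nature is told $a_i$, and the forecaster is told $x_{i-1}$.

Given $s$, a pure strategy $\sigma$ of the forecaster defines a law on strings, in which $x_i$ is drawn from $a_i(x_{i-1})$. Let $\pi_{\sigma,s}$ be the resulting law of $p(s,x)$.

Fix a play, and write $p=p(s,x)$. The maps $a_0,\dots,a_{i+1}$ were chosen without knowledge of $x_i$. They therefore determine the probability of every string $(x_0,\dots,x_{i-1},x_i',x_{i+1}')$, for any $\sigma$ consistent with the play. For all $i$ and all such strings with $x'_i\ne x_i$, place this probability at the center of the string's cube. Place the remaining probability at $p$. The resulting prior $\hat\pi$ is a Borel function of the play.

For any consistent $\sigma$, we obtain $\hat\pi$ from $\pi_{\sigma,s}$ by moving mass within level-$(i+1)$ cubes that are at distance at least $d_i$ from $p$. Since $h_{i+1}B(d_i)\le\eta$ for all $i$, (14) gives
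$$|W(\hat\pi,p)-W(\pi_{\sigma,s},p)|\le\delta.\tag{15}$$
Declare that the forecaster wins if $W(\hat\pi,p)\ge1-\sqrt\varepsilon-\delta$. This is a Borel winning set, so the game has a value.

**Step 4: The value is high.** Fix a behavior strategy of Nature. In round $i$, the forecaster knows everything that Nature knows except $x_{i-1}$. So the forecaster can let $a_i(x')$ be the element of $G_i$ closest to the mixed action that Nature would use if $x_{i-1}=x'$. Call this strategy $\sigma$.

Conditional on $s$, the law of $p(s,x)$ in the game is within $\delta$ of $\pi_{\sigma,s}$ in total variation. By (13) and Markov's inequality,
$$\pi_{\sigma,s}\{p:W(\pi_{\sigma,s},p)<1-\sqrt\varepsilon\}\le\sqrt\varepsilon/(1-\delta).$$
By (15), the forecaster wins with probability at least $v=1-\sqrt\varepsilon/(1-\delta)-\delta$.

The value is thus at least $v$. By Kuhn's theorem, some distribution over pure strategies $\sigma$ wins with probability at least $v-\delta$ against every strategy of Nature. Draw $\sigma$ from this distribution, draw $s$ and $g$ independently, and use the prior
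$$(1-\delta)\pi_{\sigma,s}+\delta g\lambda .$$

**Step 5: This prior passes at every $p\in K$.** Fix $p\in K$. Let $E$ be the event that, for every $i$, each coordinate of $p-s$ is more than $2d_i$ away from $h_i\mathbb Z$. Its complement has probability at most $\sum_i4(n-1)d_i/h_i\le\delta$.

On $E$ we have $p=p(s,x)$ for a unique string $x\in\prod_iX_i$. Moreover, $x_i$ can be computed from $p$ and $s_1,\dots,s_{i+1}$, because the rest of $s$ has norm at most $h_{i+1}\le d_i$. So Nature has a strategy that produces $p(s,x)=p$ on $E$.

Apply Step 4 to this strategy and use (15). With probability at least $v-2\delta$ over $(\sigma,s)$, we have $W(\pi_{\sigma,s},p)\ge1-\sqrt\varepsilon-2\delta$. The record is therefore accepted under $\mathbb P_p$ with probability at least
$$(v-2\delta)(1-\sqrt\varepsilon-2\delta).$$
This bound does not depend on $p$, and it tends to $(1-\sqrt\varepsilon)^2>1-2\sqrt\varepsilon$ as $\delta\to0$. □
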